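# Limits of Hessian PCA for the Identification of Two Hidden Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fornasier, Klock and Rauchensteiner identify a network $f(x)=1^Th(B^Tg(A^Tx))$ with hidden widths $n\ge k$ by principal component analysis (PCA) of its Hessians. The PCA is meant to approximate the space $\mathcal W$ spanned by the tensor squares of the first layer weights and the entangled weights. Their error estimate suggests success for $n\gg k$. We prove that this is not the case.

For well-conditioned networks with generic biases, sampled isotropically in the unit ball, the Frobenius error has the largest possible order $\sqrt n$ whenever $k=o(n)$. The PCA finds explicit matrices of rank two in place of the tensor squares. In a random orthogonal model, the next step of the method consequently misses almost all first layer weights by a constant.

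For odd activations without biases we determine the error asymptotically. Its square is $n\,e^{-(\Gamma+o(1))k}$, with an explicit $\Gamma>0$, up to the threshold $k=\Gamma^{-1}\log n$. For $C\log n\le k\le n^{c}$ the method is consistent in spectral norm. Finally, an example shows that the hypotheses of the original method do not guarantee identifiability by any algorithm with queries in a ball.

## 1 Introduction

Whether the parameters of a neural network can be read off from its values matters both for interpretability and for security. Classical uniqueness theorems [3] assume that the whole function is known. A constructive alternative is to differentiate the network twice, since Hessians reveal the directions along which it bends [10]. This idea is well understood for one hidden layer [5, 7], and it underlies recent model extraction attacks [8].

Fornasier, Klock and Rauchensteiner [6] carried it over to two hidden layers, and Fiedler et al. [4] to arbitrary depth. Their method has two steps. The first approximates a matrix space $\mathcal W$ by PCA of Hessians. The second searches the approximation for matrices close to rank one. The second step now has strong guarantees, provided that the first is accurate [9].

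For the first step we know only of upper bounds [4, 6]. They involve a singular value $\alpha$, whose dependence on the architecture is open problem (i) in [6, Section 5]. In this paper we determine how accurate the first step actually is. To our knowledge, these are the first lower bounds for it, and the first proof of its consistency for a class of networks with two nonlinear hidden layers.

### 1.1 Notation

We write $n,k$ for the widths called $m_0,m_1$ in [6], and set $m=n+k$. Symmetric $n\times n$ matrices carry the Frobenius inner product. For any linear map, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. The entrywise product is $\circ$, and $u\otimes v=uv^T$. Constants $c,C>0$ may change from line to line. They never depend on $n$ or $k$.

### 1.2 From shallow to deeper networks

Every Hessian of a shallow network $\sum_i g_i(a_i^Tx)$ lies in $\mathcal A=\operatorname{span}\{a_i\otimes a_i\}$. Under a rank condition, PCA therefore returns $\mathcal A$ exactly [7].

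Following [6], we take the input dimension equal to $n$ and consider
$$f(x)=\sum_{\ell=1}^k h_\ell\Big(\sum_{i=1}^n b_{i\ell}\,g_i(a_i^Tx)\Big),\qquad k\le n,$$
where $A=(a_1|\dots|a_n)$ and $B=(b_1|\dots|b_k)$ have unit columns. Put
$$y(x)=B^Tg(A^Tx),\qquad G_x=\operatorname{diag}g'(A^Tx),$$
$$\beta(x)=Bh'(y(x)),\qquad S_x=B\operatorname{diag}(h''(y(x)))B^T.$$
The chain rule gives
$$\nabla^2f(x)=A\big[\operatorname{diag}(g''(A^Tx)\circ\beta(x))+G_xS_xG_x\big]A^T.\tag{1}$$
The *entangled weights* are $v_\ell=AG_0b_\ell/\|AG_0b_\ell\|$, and the target space is
$$\mathcal W=\mathcal A+\operatorname{span}\{v_\ell\otimes v_\ell:\ell\in[k]\}.$$
The class $\mathcal F(n,n,k)$ of [6, Definition 3] requires that $g_i'(0)\ne0$, that the activations and their first three derivatives are bounded, and that $\{a_i,v_\ell\}$ is a frame.

Given a sampling distribution $X\sim\mu$, let
$$\Sigma=\mathbb E\,[\nabla^2f(X)\otimes\nabla^2f(X)],$$
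viewed as an operator on symmetric matrices. Let $\alpha$ be its $m$-th largest eigenvalue. *Hessian PCA* returns the span $\hat{\mathcal W}$ of $m$ leading eigenvectors, with ties broken arbitrarily. This is [6, Algorithm 2] in the limit of many samples and exact Hessians. Remarks 1 and 3 below cover finite samples and finite differences. We write $P$ and $\hat P$ for the orthogonal projections onto $\mathcal W$ and $\hat{\mathcal W}$. Trivially, $\|P-\hat P\|_F\le\sqrt{2m}$.

**Theorem 1** ([6, Theorem 4], in this limit). *Let $f\in\mathcal F(n,n,k)$, let $\mu$ be centered and supported in the unit ball, and let $\alpha>0$. Then*
$$\|P_{\mathcal W^*}-\hat P\|_F\le C\|A\|^2\|B\|^2\|X\|_{\psi_2}\sqrt{k\log(n+1)/\alpha}\tag{2}$$
*for a subspace $\mathcal W^*\subseteq\mathcal W$, which equals $\mathcal W$ if the right-hand side is below one.*

On the unit sphere, the subgaussian norm $\|X\|_{\psi_2}$ is of order $n^{-1/2}$. The authors of [6] therefore read (2) as favoring $n\gg k$, while cautioning that $\alpha$ may depend on the widths. They regard the estimate as pessimistic. They also observe that for tanh networks the error *decreases* with $k$, which (2) does not explain.

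Section 2 shows that for $k\le n/2$ the estimate (2) never improves on the order of the trivial bound, and that for $k=o(n)$ no better estimate is true. Section 3 treats the main case left out by that argument and explains the decrease with $k$. Section 4 gives an obstruction that applies to every algorithm.

## 2 Networks with biases: a lower bound of maximal order

We begin with the size of $\alpha$. The matrix
$$L(x)=A\big[\operatorname{diag}(g''(0)\circ\beta(x))+G_0S_xG_0\big]A^T$$
depends linearly on $h'(y(x))$ and $h''(y(x))$. It therefore stays in a fixed space $\mathcal L$ of dimension at most $2k$.

**Proposition 2.** *For every $f\in\mathcal F(n,n,k)$ with $k\le n/2$, and every subgaussian $\mu$,*
$$\alpha\le C\|A\|^4\|B\|^4\|X\|_{\psi_2}^2\,\frac{k\log(n+1)}{n},$$
*where $C$ depends only on the derivative bounds. Hence the right-hand side of (2) is at least $c\sqrt n$.*

*Proof.* We have $\|\beta(x)\|\le C\|B\|\sqrt k$, $\|S_x\|_F\le C\|B\|^2\sqrt k$ and $\|B\|\ge1$. By (1),
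$$\|\nabla^2f(x)-L(x)\|_F\le C\|A\|^2\|B\|^2\sqrt k\,\|A^Tx\|_\infty .$$
The eigenvalues of $\Sigma$ beyond the first $2k$ sum to at least $(n-k)\alpha$, and to at most $\mathbb E\operatorname{dist}(\nabla^2f(X),\mathcal L)^2$. It remains to use $\mathbb E\|A^TX\|_\infty^2\le C\|X\|_{\psi_2}^2\log(n+1)$. ∎

To show that the method itself fails, fix $K\ge1$ and assume the following.

**(H1)** $\|A\|,\|A^{-1}\|,\|B\|\le K$. The derivatives of orders one to four of all activations are bounded by $K$.

**(H2)** $\mu$ is supported in the unit ball, and for some $r>0$,
$$r^2I\preceq\mathbb EXX^T\preceq Kr^2I,\qquad \mathbb E\,\omega(X)^4\le Kr^4\log^2n,$$
where $\omega(x)=\max_{i,\ell}\{|\langle a_i,x\rangle|,|\langle v_\ell,x\rangle|\}$.

The uniform distribution on any centered sphere of radius at most one satisfies (H2), with an absolute constant. Define
$$z_i=AG_0S_0e_i,\qquad Q_i=g_i'''(0)\beta_i(0)\,a_i\otimes a_i+g_i''(0)\,(a_i\otimes z_i+z_i\otimes a_i).$$
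Set $\bar Q_i=Q_i/\|Q_i\|_F$, or $\bar Q_i=0$ if $Q_i=0$. The root mean square of the $\|z_i\|$ is $O(\sqrt{k/n})$. We single out the neurons that attain this scale:
$$J=J_K=\big\{i:\ |g_i''(0)|\,\|z_i\|\ge K^{-1}\sqrt{k/n}\big\}.$$
Section 2.2 shows that random biases put most neurons into $J$.

**Theorem 3.** *Let $f\in\mathcal F(n,n,k)$ and $\mu$ satisfy (H1) and (H2). With constants depending only on $K$,*
$$\sum_{i\in J}\operatorname{dist}(\bar Q_i,\hat{\mathcal W})^2\le C(k+\log^2n).\tag{3}$$
*If moreover $|J|\ge n/K$, then*
$$\|P-\hat P\|_F^2\ge cn-C(k+\log^2n).\tag{4}$$

The radius does not appear in these bounds. Moving $\langle a_i,x\rangle$ changes the curvature of neuron $i$, which produces $a_i\otimes a_i$. It also changes the slope of that neuron, which rotates the entangled weights. Both effects are linear in $\langle a_i,x\rangle$, so PCA sees only their sum $Q_i$, however concentrated $\mu$ is.

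### 2.1 Expansion of the Hessians: proof of Theorem 3

**Lemma 4.** *Under (H1), for $\|x\|\le1$,*
$$\nabla^2f(x)=L(x)+\sum_i\langle a_i,x\rangle Q_i+R(x),\qquad\|R(x)\|_F\le C\sqrt k\,\omega(x)^2.$$

*Proof.* Let $u=A^Tx$. By Taylor's formula,
$$\|y(x)-y(0)\|\le\|B^TG_0A^Tx\|+C\|u\|_\infty\|u\|\le C\sqrt k\,\omega(x).$$
The same bound follows for $\|\beta(x)-\beta(0)\|$ and $\|S_x-S_0\|_F$. Put $\delta G=G_x-G_0$ and $D=\operatorname{diag}(g''(0)\circ u)$. By (1), $A^{-1}R(x)A^{-T}$ is the sum of the two diagonal matrices
$$\operatorname{diag}\big[(g''(u)-g''(0)-g'''(0)\circ u)\circ\beta(0)\big],\qquad \operatorname{diag}\big[(g''(u)-g''(0))\circ(\beta(x)-\beta(0))\big],$$
the matrix $\delta G\,S_x\,\delta G$, and the matrix
$$(\delta G-D)S_0G_0+\delta G\,(S_x-S_0)G_0$$
together with its transpose. Since $\|u\|_\infty\le\omega(x)$, each term has Frobenius norm at most $C\sqrt k\,\omega(x)^2$. ∎

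*Proof of Theorem 3.* Write $\varrho=k+\log^2n$. Since $nr^2\le\mathbb E\|X\|^2\le1$, Lemma 4 gives
$$\mathbb E\|R(X)\|_F^2\le Cr^2\tfrac kn\log^2n.\tag{5}$$

*Step 1: the geometry of the $Q_i$.* Each $Q_i$ has the form $a_i\otimes q_i+q_i\otimes a_i$, and $\|Q_i\|_F^2\ge2\|q_i\|^2$. Hence, for all $u\in\mathbb R^n$,
$$\Big\|\sum_iu_iQ_i\Big\|_F^2\le2\|A\|^2\sum_iu_i^2\|Q_i\|_F^2,\qquad\text{and}\qquad \sum_i\|Q_i\|_F^2\le Ck.\tag{6}$$
The second inequality uses $\|\beta(0)\|^2+\|S_0\|_F^2\le Ck$.

Let $\Pi$ be the orthogonal projection onto the range of $G_0B$, and let $J'=\{i\in J:\Pi_{ii}\le\frac12\}$. Since $\operatorname{tr}\Pi\le k$, we have $|J\setminus J'|\le2k$. The vector $A^{-1}z_i$ lies in the range of $\Pi$. For $i\in J'$, its $i$-th entry therefore carries at most half of its squared norm. So the off-diagonal part of $A^{-1}Q_iA^{-T}$ has norm at least $|g_i''(0)|\,\|A^{-1}z_i\|$, and
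$$\|Q_i\|_F\ge\operatorname{dist}(Q_i,\mathcal A)\ge c\sqrt{k/n}\qquad(i\in J').\tag{7}$$
Define $\mathbf Q\xi=\sum_{i\in J'}\xi_i\bar Q_i$ for $\xi\in\mathbb R^{J'}$. By (6), $\|\mathbf Q\|\le C$.

*Step 2: the PCA residual.* Let $I_0$ index the $k$ smallest values of $\|Q_i\|_F$, so that $\sum_{i\in I_0}\|Q_i\|_F^2\le Ck^2/n$. The space $\mathcal L+\operatorname{span}\{Q_i:i\notin I_0\}$ has dimension at most $m$. Among such spaces, $\hat{\mathcal W}$ minimizes the mean squared distance to the Hessian. Lemma 4, (5) and (6) give
$$\mathbb E\|(I-\hat P)\nabla^2f(X)\|_F^2\le Cr^2\tfrac kn\,\varrho.\tag{8}$$

*Step 3: proof of (3).* For $\xi\in\mathbb R^{J'}$, let $\varphi_\xi$ be the linear function of $X$ for which $\mathbb E[\varphi_\xi\langle a_i,X\rangle]$ equals $\xi_i/\|Q_i\|_F$ when $i\in J'$, and $0$ otherwise. By (7) and $A^T\mathbb E[XX^T]A\succeq K^{-2}r^2I$,
$$\mathbb E\varphi_\xi^2\le C\frac{n}{kr^2}\|\xi\|^2.$$
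For a random matrix $Y$, the map $\varphi\mapsto\mathbb E[\varphi Y]$ on $L^2(\mu)$ has squared Hilbert–Schmidt norm $\mathbb E\|Y\|_F^2$. The map $\xi\mapsto\mathbb E[\varphi_\xi Y]$ therefore has squared Hilbert–Schmidt norm at most $C\frac n{kr^2}\mathbb E\|Y\|_F^2$.

By Lemma 4,
$$\mathbf Q\xi=\mathbb E[\varphi_\xi(\nabla^2f-R)(X)]-\mathbb E[\varphi_\xi L(X)].$$
The last term vanishes on a subspace of codimension at most $2k$. By (5) and (8), this subspace contributes at most $C\varrho$ to $\|(I-\hat P)\mathbf Q\|_F^2$. Its orthogonal complement contributes at most $2k\|\mathbf Q\|^2$. Thus
$$\|(I-\hat P)\mathbf Q\|_F^2\le C\varrho,\tag{9}$$
which gives (3) because $|J\setminus J'|\le2k$.

*Step 4: proof of (4).* By (6) and Markov's inequality, all but $n/(2K)$ indices satisfy $\|Q_i\|_F^2\le Ck/n$. By (7), at least $n/(2K)-2k$ indices in $J'$ then satisfy $\operatorname{dist}(\bar Q_i,\mathcal A)\ge c$. Since $P-P_{\mathcal A}$ is a projection of rank at most $k$, we get $\|(I-P)\mathbf Q\|_F^2\ge cn-Ck$. On the other hand,
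$$\|(I-P)\mathbf Q\|_F\le\|P-\hat P\|_F\|\mathbf Q\|+\|(I-\hat P)\mathbf Q\|_F .$$
Together with (9), this proves (4). ∎

**Remark 1** (finite samples). Theorem 3 also applies to empirical measures. Take any number $m_X\ge Cn$ of independent uniform points on a centered sphere of radius at most one. By [11, Theorem 4.6.1] and Markov's inequality, their empirical measure satisfies (H2) with $K=K(\varepsilon)$, with probability at least $1-\varepsilon$ for large $n$. Finite difference errors of Frobenius norm at most $r^2$ can be absorbed into $R$.

**Remark 2** (deeper networks). Formula (1) holds for any $f=\Phi(B^Tg(A^Tx))$, with $\beta=B\nabla\Phi$ and $S_x=B\nabla^2\Phi\,B^T$. Suppose that $\Phi$ is the sum of the outputs of a network of fixed depth and widths at most $k$, with weight matrices of norm at most $K$ and activations as in (H1). Then $\nabla\Phi$ and $\nabla^2\Phi$ are bounded by $C\sqrt k$ and are $C\sqrt k$-Lipschitz, in the Euclidean and Frobenius norms. Hence $\dim\mathcal L\le2k^2$ and $\|R\|_F\le Ck\,\omega^2$.

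Let $m$ be the total number of neurons, and let $\mathcal W$ be the span of the tensor squares of all entangled weights, as in [4]. The same proof, with $|I_0|=2k^2$, gives Theorem 3 with $k^2+k\log^2n$ in place of $k+\log^2n$.

### 2.2 Consequences for the recovery of individual weights

One might hope that the second step of the method corrects this error. Call a unit vector $u$ a *candidate* if $N=\hat P(u\otimes u)$ satisfies
$$Nu=\|N\|_F^2\,u,\qquad\|N\|_F\ge\tfrac12.$$
By [6, Theorem 10 and Lemma 15], this covers the leading eigenvector of every stationary point $M$ of their spectral norm program with $\|M\|\ge\frac12$. It also covers every critical point of the subspace power method with value at least $\frac14$ [9, Proposition 3].

**Corollary 5.** *Let $A$ be orthogonal, and let $B$ be uniformly distributed among matrices with orthonormal columns. Let $g_i=\phi(\cdot+\theta_i)$ and $h_\ell=\phi(\cdot+\tau_\ell)$, where $\phi$ is tanh or the centered sigmoid. Let the biases be independent of each other and of $B$, and centered Gaussian with a fixed positive variance. Let $k=o(n)$, and let $\mu$ be uniform on a centered sphere of radius at most one.*

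*For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, with probability at least $1-\varepsilon$:*

- *$\|P-\hat P\|_F^2\ge cn$;*
- *all but $\varepsilon n$ of the weights $a_i$ are at distance at least $c$ from every candidate.*

*Proof.* By rotation invariance, take $A=I$. We first show that for every $\delta>0$ there is $K$ with
$$\mathbb P\big(|J_K|\ge(1-\delta)n\big)\ge1-\delta\quad\text{for large }n.\tag{10}$$
Since $k=o(n)$, concentration on the sphere and a net argument give $\|B^TG_0^2B-\mathbb E\phi'(\theta_1)^2I\|\to0$ in probability. So, with probability tending to one,
$$g_i''(0)^2\|z_i\|^2\ge\frac cn\sum_\ell\chi_{i\ell}^2,\qquad \chi_{i\ell}=\phi''(\theta_i)\,\phi''(b_\ell^Tg(0)+\tau_\ell)\,\sqrt n\,b_{i\ell}.$$
The variables $\theta_i$, $b_\ell^Tg(0)+\tau_\ell$ and $\sqrt n\,b_{i\ell}$ have uniformly bounded densities and second moments, and $\phi''$ vanishes only at $0$. Hence $\mathbb P(|\chi_{i\ell}|<t)\to0$ as $t\to0$, uniformly in $n$. For small $t$, Markov's inequality shows that with probability at least $1-\delta/2$, at most $\delta nk/2$ pairs have $|\chi_{i\ell}|<t$. All but $\delta n$ indices $i$ then have $\sum_\ell\chi_{i\ell}^2\ge t^2k/2$. This proves (10), and the first claim follows from Theorem 3.

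Let $E_i=e_i\otimes e_i$. For $i\in J'$, write
$$\bar Q_i=\cos\vartheta_i\,E_i+\sin\vartheta_i\,(e_i\otimes\zeta_i+\zeta_i\otimes e_i)/\sqrt2,$$
with $\vartheta_i\in(0,\pi)$ and a unit vector $\zeta_i\perp e_i$. For distinct $i,j\in J'$,
$$|\langle\bar Q_i,\bar Q_j\rangle|\le|\langle\zeta_i,e_j\rangle\langle\zeta_j,e_i\rangle|,\qquad \langle\zeta_j,e_i\rangle^2\le2\Pi_{ii}.$$
Hence $\|\mathbf Q^*\mathbf Q\|_F^2\le|J'|+2k$. On the event in (10), the bound (9) gives, for large $n$,
$$\|\hat P-\mathbf Q\mathbf Q^*\|_F^2=m-2\|\hat P\mathbf Q\|_F^2+\|\mathbf Q^*\mathbf Q\|_F^2\le n-|J'|+C\varrho\le2\delta n.$$
Since $\mathbf Q\mathbf Q^*E_i=\cos\vartheta_i\,\bar Q_i$, the numbers $\delta_i=\|\hat PE_i-\cos\vartheta_i\,\bar Q_i\|_F$ satisfy $\sum_{i\in J'}\delta_i^2\le2\delta n$.

Let $u$ be a candidate and $d=\|u-e_i\|$. Then $\|N-\cos\vartheta_i\,\bar Q_i\|_F\le2d+\delta_i$. The eigenvector equation gives $|\zeta_i^TNe_i|\le2d$. Therefore
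$$|\cos\vartheta_i|\ge\tfrac12-2d-\delta_i,\qquad|\cos\vartheta_i|\sin\vartheta_i\le\sqrt2\,(4d+\delta_i).$$
Distinguishing whether or not $4d+\delta_i\le\frac14$, we obtain $4d+\delta_i\ge\frac16\sin\vartheta_i$.

The angles do not depend on $K$. Apply (10) with $\delta=\varepsilon/4$, and use (6) and (7) as in Step 4. This gives $c_1\in(0,1)$ such that $\sin\vartheta_i\ge c_1$ for all but $\varepsilon n/2$ indices. Now apply (10) again, with $\delta=\varepsilon c_1^2/2000$. Then $i\in J'$ and $\delta_i\le c_1/12$ for all but $\varepsilon n/2$ indices. Every index in both sets has $d\ge c_1/48$. ∎

## 3 Networks without biases: a logarithmic threshold

The set $J$ is empty when all $g_i''(0)$ vanish, as they do for odd activations without biases. We now study this case, with the sampling distribution used in the experiments of [6].

**(H3)** $A$ is orthogonal, $B$ is uniformly distributed among matrices with orthonormal columns, and $\mu$ is uniform on $\sqrt n\,\mathbb S^{n-1}$. Moreover, $g_i=g$ and $h_\ell=h$ are fixed, odd, bounded and strictly increasing, with five bounded continuous derivatives and $g'(0)>0$.

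With $Z\sim\mathcal N(0,1)$ and $Y\sim\mathcal N(0,\mathbb Eg(Z)^2)$, define the positive constants
$$p=\mathbb Eg''(Z)^2\operatorname{Var}h'(Y),\qquad p'=\mathbb Eg''(Z)^2\,(\mathbb Eh'(Y))^2,$$
$$q=2(\mathbb Eg'(Z))^2\operatorname{Var}g'(Z)\;\mathbb Eh''(Y)^2.$$
For $\xi\sim\mathcal N(0,I_k)$, put
$$\lambda(\xi)=p\|\xi\|^2+p'\Big(\sum_\ell\xi_\ell\Big)^2,\qquad\pi_-(s)=\mathbb P(\lambda(\xi)\le s),\qquad\pi_+(s)=k\,\mathbb P(q\xi_1^2>s).$$
Let $s_k>0$ be the unique solution of $\pi_-(s)=\pi_+(s)$. Let $x_*$ be the unique solution in $(0,1)$ of $x-1-\log x=px/q$, and set
$$\Gamma=\frac{p\,x_*}{2q}.$$

**Theorem 6.** *Assume (H3), and let $\Delta=\frac12\|P-\hat P\|_F^2$. The following hold in probability as $n\to\infty$.*

*(a) If $k$ is fixed, then $\Delta/n\to\pi_-(s_k)>0$ and $n\alpha\to s_k$.*

*(b) If $k\to\infty$ and $k/\log n\to\kappa<1/\Gamma$, then*
$$\Delta=n\,e^{-(\Gamma+o(1))k},\qquad\alpha=(px_*+o(1))\,k/n.$$

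*In cases (a) and (b), $\min_i\|\hat P(a_i\otimes a_i)\|_F\to0$, and hence $\|P-\hat P\|\to1$.*

*(c) If $k/\log n\to\kappa\in[1/\Gamma,\infty)$, then $\Delta\le n^{o(1)}$.*

*(d) There are $C_0,C_1,c_0>0$ such that, if $C_0\log n\le k\le n^{c_0}$, then with probability tending to one*
$$\|P-\hat P\|\le k^{C_1}n^{-1/2}=o(1),\qquad ck/n\le\alpha\le Ck/n.$$

Parts (a), (b) and (d) answer problem (i) of [6] in the respective ranges of this model.

The mechanism is a competition for the leading eigenvalues. The matrix $a_i\otimes a_i$ collects variance from all $k$ neurons of the second layer. The unwanted variance of neuron $i$ is split among the $k$ matrices $a_i\otimes v_\ell+v_\ell\otimes a_i$. A wider second layer thus favors the correct matrices, in line with the observation in [6] on tanh networks.

### 3.1 Approximate eigenvectors of $\Sigma$

Take $A=I$, so that $v_\ell=b_\ell$. We write $\tilde O(x)$ for a quantity bounded in absolute value by $C(k\log n)^{C'}x$, with $C'$ absolute. Throughout, $k\le n^{c_0}$, with $c_0$ so small that every $\tilde O(n^{-1/4})$ below tends to zero.

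Realize $B=\Xi(\Xi^T\Xi)^{-1/2}$, where $\Xi=(\xi_{i\ell})$ is a standard Gaussian matrix with rows $\xi_i$. With probability tending to one,
$$\max_{i,\ell}\xi_{i\ell}^2\le5\log n,\qquad\sqrt n\,b_{i\ell}=\xi_{i\ell}+\tilde O(n^{-1/2}).\tag{11}$$
We fix such a $\Xi$. Expectations now refer to $X=\sqrt n\,Z/\|Z\|$, with $Z\sim\mathcal N(0,I_n)$. The Gram matrix of the matrices $e_i\otimes e_i$ and $b_\ell\otimes b_\ell$ is within $\tilde O(n^{-1/2})$ of the identity, so $\dim\mathcal W=m$.

Put $y=B^Tg(Z)$, $\bar g=\mathbb Eg'(Z_1)$ and $\tilde g=g'-\bar g$. To neuron $i$ we attach the *single* index $i$ and the *pair* indices $i\ell$, $\ell\in[k]$. Each index carries a matrix, a number and a random variable:
$$\begin{aligned}\Psi_i&=e_i\otimes e_i,&d_i&=\lambda(\xi_i),&U_i&=\sqrt n\,g''(Z_i)\sum_\ell b_{i\ell}h'(y_\ell),\\ \Psi_{i\ell}&=\frac{e_i\otimes b_\ell+b_\ell\otimes e_i}{\sqrt2},&d_{i\ell}&=q\xi_{i\ell}^2,&U_{i\ell}&=\sqrt{2n}\,\bar g\,b_{i\ell}\,\tilde g(Z_i)h''(y_\ell).\end{aligned}$$
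The letter $j$ ranges over both kinds of index.

For symmetric $M$, let $\mathcal HM=\sqrt n\,\langle\nabla^2f(X),M\rangle\in L^2$, so that $\mathcal H^*\mathcal H=n\Sigma$. Set
$$t_\ell(M)=\sqrt n\,b_\ell^TMb_\ell,\qquad\|M\|_*=\|M\|_F+\|t(M)\|,$$
$$\tilde t_\ell(M)=\bar g^2t_\ell(M)+\sqrt n\operatorname{Var}g'(Z_1)\sum_iM_{ii}b_{i\ell}^2=\bar g^2t_\ell(M)+\tilde O(\|M\|_F).$$
The next two lemmas are proved in the Appendix.

**Lemma 7.** *Let*
$$T_0M=\sum_\ell\tilde t_\ell(M)h''(y_\ell),\qquad T_1M=\sum_iM_{ii}U_i,\qquad T_2M=\sum_{i,\ell}\langle M,\Psi_{i\ell}\rangle U_{i\ell}.$$
*Then $\|\mathcal HM-(T_0+T_1+T_2)M\|_{L^2}=\tilde O(n^{-1/2})\|M\|_*$.*

**Lemma 8.** *(i) If $j,j'$ belong to the same neuron, then $\mathbb EU_jU_{j'}=d_j\delta_{jj'}+\tilde O(n^{-1/2})$. Otherwise $\mathbb EU_jU_{j'}=\tilde O(n^{-1})$, and this improves to $\tilde O(n^{-3/2})$ if $j$ or $j'$ is a pair.*

*(ii) $\mathbb Eh''(y_\ell)h''(y_{\ell'})=\delta_{\ell\ell'}\mathbb Eh''(Y)^2+\tilde O(n^{-1/2})$, and $\mathbb Eh''(y_\ell)U_{i\ell'}=\tilde O(n^{-1})$.*

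*(iii) There are a constant $\gamma>0$ and random variables $V_i$ with $\mathbb Eh''(y_\ell)V_i=\tilde O(n^{-3/2})$, such that both $\mathbb EV_iV_{i'}$ and $\mathbb EU_iV_{i'}$ equal $\gamma d_i+\tilde O(n^{-1/2})$ for $i=i'$ and are $\tilde O(n^{-3/2})$ for $i\ne i'$.*

These estimates reduce the problem to counting. Define
$$N_-(s)=\#\{i:d_i\le s\},\qquad N_+(s)=\#\{(i,\ell):d_{i\ell}>s\},\qquad s_*=n\alpha.$$

**Proposition 9.** *For every fixed $\eta\in(0,1]$,*
$$(N_+-N_-)(s_*+\eta)\le\tilde O(1),\qquad(N_--N_+)(s_*-\eta)\le\tilde O(1),\tag{12}$$
$$\sum_{i:\,d_i\le s_*-\eta}\|\hat P\Psi_i\|_F^2+\sum_{i:\,d_i>s_*+\eta}\|(I-\hat P)\Psi_i\|_F^2=\tilde O(1),\tag{13}$$
$$N_-(s_*-\eta)-\tilde O(1)\le\Delta\le N_-(s_*+\eta)+\tilde O(1).\tag{14}$$

*Proof.* Let $\boldsymbol\Psi$ be the linear map with columns $\Psi_j$. Put $\mathsf G=\boldsymbol\Psi^*\boldsymbol\Psi$, $\mathsf C=(\mathbb EU_jU_{j'})$ and $\mathsf D=\operatorname{diag}(d_j)$. We have
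$$\langle\Psi_{i\ell},\Psi_{i'\ell'}\rangle=\delta_{ii'}\delta_{\ell\ell'}+b_{i\ell'}b_{i'\ell},\qquad\langle\Psi_i,\Psi_{i'\ell}\rangle=\sqrt2\,\delta_{ii'}b_{i\ell},$$
so $\|\mathsf G-I\|_F^2=k^2+4k$. By (11) and Lemma 8(i), $\|\mathsf D\|$ and $\|\mathsf C-\mathsf D\|_F$ are $\tilde O(1)$.

The subspace $\{t=\tilde t=0\}$ has codimension at most $2k$. On it, Lemma 7 shows that the quadratic forms of $n\Sigma$ and $\boldsymbol\Psi\mathsf C\boldsymbol\Psi^*$ differ by $\tilde O(n^{-1/2})\|M\|_F^2$. Hence there are symmetric operators $\mathsf L,\mathsf E$ with
$$n\Sigma=\boldsymbol\Psi\mathsf C\boldsymbol\Psi^*+\mathsf L+\mathsf E,\qquad\operatorname{rank}\mathsf L\le4k,\qquad\|\mathsf E\|=\tilde O(n^{-1/2}).\tag{15}$$

The nonzero eigenvalues of $\boldsymbol\Psi\mathsf C\boldsymbol\Psi^*$ are those of $\mathsf G^{1/2}\mathsf C\mathsf G^{1/2}$. This matrix differs from $\mathsf D$ by $\tilde O(1)$ in Frobenius norm. The difference is thus the sum of a matrix of rank $\tilde O(1)$ and a matrix of norm at most $\eta/2$.

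The operator $n\Sigma$ has fewer than $m$ eigenvalues above $s_*$, and at least $m$ eigenvalues that are at least $s_*$. By Weyl's inequalities,
$$\#\{j:d_j>s_*+\eta\}\le m+\tilde O(1),\qquad\#\{j:d_j>s_*-\eta\}\ge m-\tilde O(1).$$
The second bound is trivial if $s_*\le\eta$. Since $\#\{j:d_j>s\}=n-N_-(s)+N_+(s)$, this is (12).

Next consider
$$\mathsf T=(I+n\Sigma)^{-1}(n\Sigma\boldsymbol\Psi-\boldsymbol\Psi\mathsf D)=(I+n\Sigma)^{-1}\big[\mathsf L\boldsymbol\Psi+\mathsf E\boldsymbol\Psi+\boldsymbol\Psi(\mathsf C\mathsf G-\mathsf D)\big].$$
The first expression gives $\|\mathsf T\|=\tilde O(1)$. Since $\|\boldsymbol\Psi\|_F=\tilde O(\sqrt n)$, the second shows that $\mathsf T$ is within Frobenius distance $\tilde O(1)$ of an operator of rank at most $4k$. Together these give $\|\mathsf T\|_F=\tilde O(1)$.

The $i$-th column of $\mathsf T$ is $\psi_i(n\Sigma)\Psi_i$, where $\psi_i(x)=(x-d_i)/(x+1)$. For $x\ge0$ with $|x-d_i|\ge\eta$, we have $|\psi_i(x)|\ge\eta/(d_i+2)$. The spectrum of $n\Sigma$ lies in $[s_*,\infty)$ on $\hat{\mathcal W}$, and in $[0,s_*]$ on $\hat{\mathcal W}^\perp$. This proves (13).

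Finally, $\Delta=\operatorname{tr}P(I-\hat P)$ differs from $\sum_i\|(I-\hat P)\Psi_i\|_F^2$ by at most $k$. So (13) implies (14). ∎

### 3.2 Narrow second layers: proof of Theorem 6(a)–(c)

Here $\tilde O(1)$ is polylogarithmic in $n$. As functions of $\Xi$, the counts $N_\pm(s)$ are binomial with means $n\pi_\pm(s)$. The difference $N_+-N_-$ is nonincreasing in $s$. By (12), for fixed $c>0$ and large $n$,
$$\begin{aligned}(N_+-N_-)(s)\ge n^c\ &\Longrightarrow\ s_*>s-\eta,\\ (N_--N_+)(s)\ge n^c\ &\Longrightarrow\ s_*<s+\eta.\end{aligned}\tag{16}$$

*(a)* By the law of large numbers, the first premise of (16) holds for each $s<s_k$, and the second for each $s>s_k$. As $\eta$ is arbitrary, $s_*\to s_k$. Then (14) and the continuity of $\pi_-$ give $\Delta/n\to\pi_-(s_k)$.

*(b)* Let $\Lambda_-(x)=(x-1-\log x)/2$ and $\Lambda_+(x)=px/(2q)$. On $(0,1)$ the first function decreases and the second increases. They cross at $x_*$, with value $\Gamma$. For fixed $x\in(0,1)$ and $k\to\infty$,
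$$\pi_\pm(pkx)=e^{-k\Lambda_\pm(x)+o(k)}.$$
For $\pi_+$ this is the Gaussian tail. For $\pi_-$, note that $\lambda(\xi)$ has the law of $p\chi^2_{k-1}+(p+p'k)\chi_1^2$, with independent terms. Hence
$$\mathbb P(\chi_1^2\le1/k)\,\mathbb P(\chi^2_{k-1}\le kx-C)\le\pi_-(pkx)\le\mathbb P(\chi_k^2\le kx),$$
and Cramér's theorem applies.

By Markov's inequality, $N_\pm(pkx)\le ne^{-k\Lambda_\pm(x)+o(k)}$. If $\kappa\Lambda_\pm(x)<1$, the mean is at least a positive power of $n$, and Chebyshev's inequality gives equality.

Since $\kappa\Gamma<1$, the first premise of (16) holds at $s=pkx$ for every $x<x_*$. The second holds for every $x\in(x_*,1)$. Thus $s_*/(pk)\to x_*$, and (14) gives the formula for $\Delta$.

In both (a) and (b), $N_-(s_*-\eta)\ge n^c$ for small $\eta$. The first sum in (13) then gives $\min_i\|\hat P\Psi_i\|_F\to0$.

*(c)* Let $x_1\in[x_*,1)$ solve $\kappa\Lambda_-(x_1)=1$. The second premise of (16) holds at $s=pkx$ for every $x\in(x_1,1)$. Hence $s_*/(pk)\le x_1+o(1)$. By (14), $\Delta\le n^{1-\kappa\Lambda_-(x)+o(1)}$ for every such $x$. Let $x\downarrow x_1$. ∎

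### 3.3 Wide second layers: proof of Theorem 6(d)

For large $C_0$, a union bound gives $\min_id_i\ge pk/2$ with probability tending to one. By (11), $\max d_{i\ell}\le5q\log n$. We use repeatedly that a matrix with entries $\tilde O(n^{-1/2})$ within a neuron, and $\tilde O(n^{-3/2})$ elsewhere, has spectral norm $\tilde O(n^{-1/2})$. This follows by bounding its row and column sums. Lemma 8(i) gives
$$\|T_1M\|_{L^2}=\tilde O(\|M\|_F),\qquad\|T_2M\|_{L^2}^2\le11q\log n\,\|MB\|_F^2.$$

*Step 1: $\mathcal H$ is small on $\mathcal W^\perp$.* If $M'\in\mathcal W^\perp$, then $t(M')=0$ and $T_0M'=T_1M'=0$. By Lemma 7,
$$\|\mathcal HM'\|_{L^2}^2\le12q\log n\,\|M'\|_F^2.\tag{17}$$

*Step 2: $\mathcal H$ is large on $\mathcal W$.* Let $M=\operatorname{diag}(u)+\sum_\ell\rho_\ell\,b_\ell\otimes b_\ell$ have $\|M\|_F=1$. Then $\|u\|^2+\|\rho\|^2=1+o(1)$, and
$$\rho_\ell=n^{-1/2}t_\ell(M)-\sum_iu_ib_{i\ell}^2=\tilde O(n^{-1/2})\|M\|_*.$$
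Hence $\|MB\|_F=\tilde O(n^{-1/2})\|M\|_*$, and Lemma 7 gives
$$\|\mathcal HM-T_0M-T_1M\|_{L^2}=\tilde O(n^{-1/2})\|M\|_*.\tag{18}$$
By Lemma 8(ii), $\|T_0M\|_{L^2}\ge c\|\tilde t(M)\|$. Therefore
$$\|\mathcal HM\|_{L^2}\ge c\|t(M)\|-\tilde O(1).\tag{19}$$
We claim that
$$\|\mathcal HM\|_{L^2}^2\ge\gamma pk/4.\tag{20}$$
If $\|t(M)\|\ge n^{1/4}$, this follows from (19). Otherwise $\|\rho\|=o(1)$ and $\sum_iM_{ii}^2=1-o(1)$. Put
$$V=\sum_iM_{ii}V_i,\qquad\Theta=\gamma\sum_id_iM_{ii}^2\ge(1-o(1))\gamma pk/2.$$
By Lemma 8(iii), $\mathbb EV^2$ and $\mathbb E[V\,T_1M]$ equal $\Theta+o(1)$, while $\mathbb E[V\,T_0M]=\tilde O(n^{-3/4})$. With (18), this gives $\mathbb E[V\,\mathcal HM]=\Theta+o(1)$. The Cauchy–Schwarz inequality proves (20).

Combining (19) and (20), we also get $\|M\|_*=\tilde O(\|\mathcal HM\|_{L^2})$ on $\mathcal W$.

*Step 3: the two images are almost orthogonal.* Let $M\in\mathcal W$ and $M'\in\mathcal W^\perp$. By Lemma 8(i) and (ii), both $\mathbb E[T_0M\,T_2M']$ and $\mathbb E[T_1M\,T_2M']$ are $\tilde O(n^{-1/2})\|M\|_*\|M'\|_F$. Using (18), Lemma 7 and the end of Step 2,
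$$|\mathbb E[\mathcal HM\,\mathcal HM']|=\tilde O(n^{-1/2})\|\mathcal HM\|_{L^2}\|M'\|_F.$$

Let $\Pi_{\mathcal H}$ be the orthogonal projection of $L^2$ onto $\mathcal H\mathcal W$, and put $\mathcal H_0=\mathcal H-\Pi_{\mathcal H}\mathcal H(I-P)$. Then $\|\mathcal H-\mathcal H_0\|=\tilde O(n^{-1/2})$. The operator $\mathcal H_0$ maps $\mathcal W$ and $\mathcal W^\perp$ to orthogonal subspaces, and it satisfies (17) and (20).

For $C_0\ge200q/(\gamma p)$, the leading $m$ right singular vectors of $\mathcal H_0$ therefore span $\mathcal W$, with a singular value gap of at least $\sqrt{\gamma pk}/4$. Wedin's theorem [12] bounds the change of this projection by a constant times the perturbation divided by the gap. Hence $\|P-\hat P\|=\tilde O(n^{-1/2})$.

Finally, (20) gives $n\alpha\ge\gamma pk/4$, and (1) gives $m\alpha\le\mathbb E\|\nabla^2f(X)\|_F^2\le Ck$. ∎

**Remark 3** (finite samples). Theorem 6 remains true if $\Sigma$ is replaced by a positive semidefinite operator within $n^{-2}$ of it in spectral norm. The difference is absorbed by $\mathsf E$ in (15), and by the gap in part (d). The empirical version of $\Sigma$ has mean squared Frobenius error at most $Ck^2/m_X$. So $m_X\ge n^5$ Hessians and an inverse polynomial step size suffice.

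## 4 An obstruction for every algorithm

For shallow networks with independent weights, rank conditions on the gradients and Hessians guarantee identification from queries near the unit ball [7]. With two hidden layers, the hypotheses of [6] do not even determine $\mathcal W$ from such queries. The example uses the familiar rotational symmetry of quadratic activations.

**Proposition 10.** *Let $0<\nu\le\frac12$. For all large $n$ there are two networks in $\mathcal F(n,n,1)$, with one activation independent of $n$, such that:*

- *both have frame bounds in $[1,1+\nu]$, and $\alpha\ge n^{-4}$ for the uniform distribution on the unit sphere;*
- *they agree on the ball of radius two;*
- *their spaces satisfy $\|P-P'\|_F^2\ge2m-C$.*

*Hence any estimate based on values in that ball has error at least $\frac12\sqrt{2m-C}$ for one of them.*

*Proof.* Let $g=h$ be smooth, compactly supported, and equal to $t+t^2/2$ on $[-3,3]$. Put $b=n^{-1/2}(1,\dots,1)^T$, $\epsilon=\sqrt\nu/2$, and
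$$T=\sigma\big(I-(1-\epsilon)bb^T\big),\qquad\sigma^{-2}=1-(1-\epsilon^2)/n.$$
For an orthogonal $O$ with $Ob=b$, take $A=TO$. Its columns are unit vectors, and the entangled weight is $b$. The frame operator $T^2+bb^T$ has eigenvalues $\sigma^2$ and $1+\sigma^2\epsilon^2$, which lie in $[1,1+\nu]$. For $\|x\|\le2$,
$$y(x)=\sigma\epsilon\langle b,x\rangle+\frac{\|Tx\|^2}{2\sqrt n}\in[-2,2],$$
and this does not depend on $O$.

If $M$ is traceless and $Mb=0$, then $\langle\nabla^2f(x),M\rangle=\sigma^4x^TMx/n$. Hence
$$\langle M,\Sigma M\rangle=\frac{2\sigma^8\|M\|_F^2}{n^3(n+2)}\ge n^{-4}\|M\|_F^2.$$
These matrices form a space of dimension $n(n-1)/2-1\ge m$, so $\alpha\ge n^{-4}$.

Let $(w_j)$ be the system $\{a_i,b\}$ for $O=I$. Let $(w_j')$ be the system for a uniformly random $O$ fixing $b$. Apart from the pair $(b,b)$, every pair satisfies $\mathbb E\langle w_j,w_{j'}'\rangle^4\le C/n^2$. So for some $O$, these fourth powers sum to at most $C$.

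By the frame bound and Gershgorin's theorem, the Gram matrices of $(w_j\otimes w_j)$ and $(w_j'\otimes w_j')$ are at least $(1-\nu)I$. Thus $\operatorname{tr}PP'\le C/(1-\nu)^2$. The claim follows from $\|P-P'\|_F^2=2m-2\operatorname{tr}PP'$. ∎

## 5 Open problems

(i) Theorem 6 locates the point at which the Frobenius error stops being a power of $n$. In spectral norm it leaves open the window $\Gamma^{-1}\log n\le k\le C_0\log n$.

(ii) The experiments in [6] combine small biases with the radius $\sqrt n$, for $n\le45$. This lies between our two settings, and neither theorem covers it. The case $k\asymp n$ is also open.

(iii) Remark 2 concerns one output. It would be useful to know how the error decreases when the Hessians of many outputs are pooled, as in [4].

## Appendix

*Proof of Lemma 7.* For $s>0$, put $y_\ell(s)=\sum_ib_{i\ell}g(sZ_i)$ and
$$\Phi_\ell(s)=\sqrt n\sum_iM_{ii}b_{i\ell}g''(sZ_i),\qquad\Omega_\ell(s)=\sqrt n\sum_{i,i'}M_{ii'}b_{i\ell}b_{i'\ell}g'(sZ_i)g'(sZ_{i'}).$$
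By (1),
$$H(s):=\sqrt n\,\langle\nabla^2f(sZ),M\rangle=\sum_\ell\big[h'(y_\ell(s))\Phi_\ell(s)+h''(y_\ell(s))\Omega_\ell(s)\big].$$

We use Whittle's inequalities [13]: for independent centered variables with bounded eighth moments, the $L^4$ norm of a linear form, or of a centered quadratic form, is at most $C$ times the Euclidean norm of its coefficients.

Let $s\in[\frac12,2]$. The summands of $y_\ell'$, $\Phi_\ell$ and $\Phi_\ell'$ are odd in $Z_i$, hence centered. So $\|y_\ell'\|_{L^4}\le C$, and $\Phi_\ell,\Phi_\ell'$ have $L^4$ norm $\tilde O(\|M\|_F)$.

Let $\varphi,\psi$ be functions of at most linear growth, with Gaussian means $\bar\varphi,\bar\psi$ and centered parts $\tilde\varphi,\tilde\psi$. Then
$$\begin{aligned}\sqrt n\sum_{i,i'}M_{ii'}b_{i\ell}b_{i'\ell}\varphi(Z_i)\psi(Z_{i'})={}&\bar\varphi\bar\psi\,t_\ell(M)+\sqrt n\operatorname{Cov}(\varphi,\psi)\sum_iM_{ii}b_{i\ell}^2\\&+\sqrt n\sum_i(Mb_\ell)_ib_{i\ell}(\bar\psi\tilde\varphi+\bar\varphi\tilde\psi)(Z_i)+W,\end{aligned}$$
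where $W$ is a centered bilinear form. By polarization and (11), $\|W\|_{L^4}=\tilde O(n^{-1/2})\|M\|_F$. The other terms have $L^4$ norm $\tilde O(\|M\|_*)$.

Taking $\varphi=\psi=g'$ shows that $H(1)-(T_0+T_1+T_2)M$ has $L^2$ norm $\tilde O(n^{-1/2})\|M\|_F$. Taking $\varphi(z)=g'(sz)$, with $\psi=\varphi$ or $\psi(z)=zg''(sz)$, bounds $\Omega_\ell$ and $\Omega_\ell'$ in $L^4$. Hölder's inequality then gives $\|H'(s)\|_{L^2}=\tilde O(\|M\|_*)$.

Finally, $\mathcal HM=H(\sqrt n/\|Z\|)$. Let $\epsilon=n^{-1/2}\log n$. Outside an event of probability at most $2e^{-c\log^2n}$,
$$|\mathcal HM-H(1)|\le\int_{1-\epsilon}^{1+\epsilon}|H'(s)|\,ds.$$
By Minkowski's inequality, the integral has $L^2$ norm $\tilde O(n^{-1/2})\|M\|_*$. The exceptional event is negligible, since $|H|\le C\sqrt{nk}\,\|M\|_F$ everywhere. ∎

*Proof of Lemma 8.* Let $F(y)$ be a product of two factors of the form $h'(y_\ell)$ or $h''(y_\ell)$. It depends on at most two coordinates and has three bounded derivatives. The vector $y$ is a sum of independent centered vectors of size $\tilde O(n^{-1/2})$, and it has covariance $\mathbb Eg(Z_1)^2I$. Lindeberg's replacement argument gives
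$$\mathbb EF(y)=\mathbb EF(Y_1,\dots,Y_k)+\tilde O(n^{-1/2}),\tag{21}$$
where the $Y_\ell$ are independent copies of $Y$.

Say that a bounded function $\varphi$ has *order* $o\in\{1,2,3\}$ if $\mathbb E\varphi(Z_1)g(Z_1)^a=0$ for $0\le a<o$. If $\varphi,\psi$ have orders $o,o'$ and $i\ne i'$, then
$$\mathbb E[F(y)\varphi(Z_i)]=\tilde O(n^{-o/2}),\qquad\mathbb E[F(y)\varphi(Z_i)\psi(Z_{i'})]=\tilde O(n^{-\min(o+o',3)/2}).\tag{22}$$
To see this, remove from $y$ the contribution of $Z_i$, or those of $Z_i$ and $Z_{i'}$, and expand $F$ around the resulting point. By independence, the Taylor terms of degree below $o$, respectively below $\min(o+o',3)$, contribute nothing to the expectation. The remainder gives (22).

By parity, $g''$ has order 1, $\tilde g$ has order 2, and $\mathbb Eg''\tilde g=0$. The function
$$g^\perp=g''-\frac{\mathbb Egg''}{\mathbb Eg^2}\,g$$
has order 3. It is nonzero, because no bounded strictly increasing function solves $g''=\mathrm{const}\cdot g$. Define $V_i$ like $U_i$, with $g^\perp$ in place of $g''$, and set $\gamma=\mathbb E(g^\perp)^2/\mathbb E(g'')^2$.

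The estimates for different neurons, and those for $\mathbb Eh''(y_\ell)U_{i\ell'}$ and $\mathbb Eh''(y_\ell)V_i$, now follow from (22) and $\sqrt n\,b_{i\ell}=\tilde O(1)$.

Within one neuron, apply (22) to $\varphi\psi-\mathbb E\varphi\psi$, which has order 1. This gives
$$\mathbb E[F(y)\,(\varphi\psi)(Z_i)]=\mathbb EF(y)\,\mathbb E\varphi\psi+\tilde O(n^{-1/2}).$$
The remaining claims follow from (11), (21) and the identities
$$\mathbb Eh'(Y_\ell)h'(Y_{\ell'})=(\mathbb Eh'(Y))^2+\delta_{\ell\ell'}\operatorname{Var}h'(Y),\qquad\mathbb Eh''(Y_\ell)h''(Y_{\ell'})=\delta_{\ell\ell'}\mathbb Eh''(Y)^2.\qquad∎$$

## References

The perturbation inequalities of Weyl and Davis–Kahan can be found in [1], and Cramér's theorem in [2].

[1] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[2] A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[3] C. Fefferman, Reconstructing a neural net from its output, *Rev. Mat. Iberoamericana* 10 (1994).

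[4] C. Fiedler, M. Fornasier, T. Klock, M. Rauchensteiner, Stable recovery of entangled weights: towards robust identification of deep neural networks from minimal samples, arXiv:2101.07150.

[5] M. Fornasier, T. Klock, M. Mondelli, M. Rauchensteiner, Finite sample identification of wide shallow neural networks with biases, arXiv:2211.04589.

[6] M. Fornasier, T. Klock, M. Rauchensteiner, Robust and resource efficient identification of two hidden layer neural networks, arXiv:1907.00485.

[7] M. Fornasier, J. Vybíral, I. Daubechies, Robust and resource efficient identification of shallow neural networks by fewest samples, *Inf. Inference* 10 (2021).

[8] M. Hasan, A. Vassilev, Curvature cryptanalysis of smooth transformer feed-forward networks, arXiv:2608.28843.

[9] J. Kileel, T. Klock, J. M. Pereira, Landscape analysis of an improved power method for tensor decomposition, arXiv:2110.15821.

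[10] K.-C. Li, On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma, *J. Amer. Statist. Assoc.* 87 (1992).

[11] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[12] P.-Å. Wedin, Perturbation bounds in connection with singular value decomposition, *BIT* 12 (1972).

[13] P. Whittle, Bounds for the moments of linear and quadratic forms in independent variables, *Theory Probab. Appl.* 5 (1960).
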